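\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Fact}{Fact}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Analysis of the Inexact Feasible Quantum Interior Point Method
for Linearly Constrained Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum interior point methods compute Newton directions with a quantum linear
system algorithm, so their cost depends on the conditioning of the Newton
matrix. Wu, Mohammadisiahroudi, Augustino, Yang and Terlaky analyzed such a
method for linearly constrained quadratic optimization through a trace
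estimate, a block factorization and an eigenvalue computation. We give a short
proof of their main theorem, in their cost model. A single expansion of a
square gives both the condition number bound and the iteration bound. The
proof removes one term from the complexity, allows a neighborhood of the
central path of constant width, and does not need integer data. We also supply
an elementary argument, missing from the original proof, that the measured
direction has a small residual.
\end{abstract}

\noindent\textbf{Keywords:} Quantum Interior Point Method; Quadratic
Optimization; Condition Number

\noindent\textbf{MSC:} 90C20; 90C51; 81P68

\section{Introduction}

In linearly constrained quadratic optimization (LCQO), a convex quadratic
function is minimized over a polyhedron. For problems with $n$ variables,
feasible interior point methods (IPMs) reach accuracy $\epsilon$ in
$\cO(\sqrt n\log(1/\epsilon))$ Newton steps \cite{KMY,MA}. Gondzio
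\cite{Gondzio} showed that the same holds for inexact steps that preserve
feasibility and have a small relative residual.

Quantum IPMs (QIPMs), introduced in \cite{KP}, find the Newton direction with a
quantum linear system algorithm (QLSA) and read it out by measurement, which is
inexact. The orthogonal subspaces system (OSS) of \cite{ANTZ,MFWT} keeps the
iterates feasible in spite of this error. Wu et al.\ \cite{Wu} extended the OSS
to LCQO and obtained an inexact feasible QIPM (IF-QIPM). Their main result
\cite[Theorem~1]{Wu} states that it stops after $\cO(\sqrt n\log(1/\epsilon))$
iterations, and that each Newton direction has complexity
\begin{equation}\label{eq:target}
\tO_{n,\bar\omega,\frac1\epsilon}\left(n\left(\frac{\bar\omega^2}{\epsilon}
+\sigma_{\max}(Q)\right)\kappa_{VAQ}+n^2\right).
\end{equation}
Here $Q$ is the Hessian, $\bar\omega$ bounds the primal variables and dual
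slacks, and $\kappa_{VAQ}$ is the condition number of a fixed data matrix. The
bound suppresses the normalization of the block-encoded input data. We use the
same input model, and our corresponding factor, displayed in
Section~\ref{sec:qipm}, is no larger.

Most of the proof in \cite{Wu} concerns the OSS matrix $M$. It bounds
$\|M\|_F$ from below by a trace calculation, writes $M^TM$ as a product of five
block matrices, and estimates the spectrum of the middle one through a
characteristic polynomial. This is done for integer data and in a neighborhood
of the central path of width $\cO(1/\sqrt n)$. The closest related analysis
that we know, for linear optimization \cite[Section~3.1]{MFWT}, uses the same
eigenvalue computation.

None of these calculations is needed. Every feasible direction satisfies
$\Delta x^T\Delta s\ge0$, and classical convergence proofs use this to bound
the scaled length of the Newton step \cite{KMY,MA,Gondzio}. Our observation is
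that the same inequality, applied to \emph{every} feasible direction, is
already the required lower bound on the smallest singular value of $M$. It
gives \eqref{eq:target} without the term $\sigma_{\max}(Q)$.
Lemmas~\ref{lem:key} and~\ref{lem:kappa}, each proved in a few lines, replace
the whole matrix analysis.

The other two lemmas make the proof complete. Lemma~\ref{lem:step} is the
convergence result that \cite{Wu} quotes from \cite{Gondzio}, and we prove it
by the standard short-step argument. Lemma~\ref{lem:solve} closes a gap in
\cite{Wu}, where one tomography step of constant precision is taken to give a
small residual. From the literature we use only standard block-encoding
constructions and a QLSA.

Section~\ref{sec:prelim} sets up the problem and proves the basic inequality.
Section~\ref{sec:main} derives the main theorem from it, and
Section~\ref{sec:disc} discusses the scope of the proof.

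\section{Preliminary}\label{sec:prelim}

\subsection{Notations}

We write $e$ for the all-one vector, $xs$ for the componentwise product, and
$X=\diag(x)$, $S=\diag(s)$. The norm $\|\cdot\|$ is Euclidean for vectors and
spectral for matrices. A matrix $H$ of full rank has extreme singular values
$\sigma_{\min}(H)$ and $\sigma_{\max}(H)$, and condition number
$\kappa_H=\sigma_{\max}(H)/\sigma_{\min}(H)$. The quantum state with amplitudes
$v/\|v\|$ is $|v\rangle$. The symbol $\tO$ hides factors that are
polylogarithmic in its subscripts.

\subsection{IPMs for LCQO}

\begin{Definition}[LCQO Problem]
Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$, and let
$Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite. The problem is
\[
\min\ \left\{c^Tx+\tfrac12x^TQx \;:\; Ax=b,\ x\ge0\right\},
\]
and its set of primal-dual feasible solutions is
\[
\mathcal{PD}=\{(x,y,s): Ax=b,\ A^Ty+s-Qx=c,\ x\ge0,\ s\ge0\}.
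\]
\end{Definition}

Following \cite{Wu}, we assume that $A=\begin{bmatrix}I&A_N\end{bmatrix}$ and
measure the duality gap by $\mu=x^Ts/n$. For $\epsilon>0$ and
$\theta\in(0,1)$, the target set and the neighborhood of the central path are
\begin{align*}
\mathcal{PD}_\epsilon&=\{(x,y,s)\in\mathcal{PD}:\mu\le\epsilon\},\\
\mathcal N_2(\theta)&=\{(x,y,s)\in\mathcal{PD}: x>0,\ s>0,\
\|xs-\mu e\|\le\theta\mu\}.
\end{align*}
A starting point in $\mathcal N_2(\theta)$ is given, and its gap $\mu^0$ is
regarded as a constant. We put $\omega=\max_i\max\{x_i,s_i\}$, and
$\bar\omega$ is the largest value of $\omega$ over the iterates.

\subsection{Orthogonal Subspaces System}

The columns of $V=\left[\begin{smallmatrix}A_N\\-I\end{smallmatrix}\right]$
form a basis of the null space of $A$. With each
$z=(\lambda,\Delta y)\in\mathbb R^{n-m}\times\mathbb R^m$ we associate the
direction $\Delta x=V\lambda$, $\Delta s=Q\Delta x-A^T\Delta y$, that is,
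\begin{equation}\label{eq:W}
\begin{bmatrix}\Delta x\\ \Delta s\end{bmatrix}=Wz,\qquad
W=\begin{bmatrix}I&0\\Q&I\end{bmatrix}\begin{bmatrix}V&0\\0&-A^T\end{bmatrix}.
\end{equation}
For every $z$, a step along $(\Delta x,\Delta y,\Delta s)$ preserves both
equations in $\mathcal{PD}$. The matrix $W$ has full column rank, and
$\|W\|\ge1$ because $W$ has an entry equal to $-1$. In \cite{Wu},
$\kappa_{VAQ}$ is defined as the condition number of
\[
\begin{bmatrix}V^T&0\\0&A\end{bmatrix}\begin{bmatrix}I&-Q\\0&I\end{bmatrix}
=W^T\begin{bmatrix}I&0\\0&-I\end{bmatrix},
\]
so $\kappa_{VAQ}=\kappa_W$. For $\sigma\in(0,1)$, the Newton equation
$S\Delta x+X\Delta s=\sigma\mu e-xs$ becomes the $n\times n$ OSS
\begin{equation}\label{eq:oss}
Mz=r_c,\qquad M=\begin{bmatrix}S&X\end{bmatrix}W,\qquad r_c=\sigma\mu e-xs.
\end{equation}
The analysis rests on the following inequality.

\begin{Lemma}\label{lem:key}
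Let $(x,y,s)\in\mathcal N_2(\theta)$. For every $z\in\mathbb R^n$, the
direction \eqref{eq:W} satisfies
\begin{equation}\label{eq:key}
\sum_{i=1}^n\left(\frac{s_i}{x_i}\Delta x_i^2+\frac{x_i}{s_i}\Delta s_i^2\right)
\le\frac{\|Mz\|^2}{(1-\theta)\mu}.
\end{equation}
\end{Lemma}

\begin{proof}
Since $x_is_i\ge(1-\theta)\mu$, the right-hand side is at least
\[
\sum_{i=1}^n\frac{(s_i\Delta x_i+x_i\Delta s_i)^2}{x_is_i}
=\sum_{i=1}^n\left(\frac{s_i}{x_i}\Delta x_i^2+\frac{x_i}{s_i}\Delta s_i^2\right)
+2\Delta x^T\Delta s.
\]
Since $A\Delta x=0$, we have $\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$.
\end{proof}

\section{Inexact Feasible IPM with QLSAs}\label{sec:main}

We first count the iterations and then bound the cost of one iteration. The
iteration index is omitted throughout.

\subsection{IF-IPM for LCQO}

Fix constants $\theta,\beta,\delta\in(0,1)$ such that
\begin{equation}\label{eq:par}
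\eta<\beta\quad\text{and}\quad\eta\le\theta(1-\beta-\eta),\qquad\text{where }\
\eta=\delta\rho+\frac{(1+\delta)^2\rho^2}{2(1-\theta)},\quad
\rho=\sqrt{\theta^2+\beta^2}.
\end{equation}
The values $(\theta,\beta,\delta)=(0.1,\,0.1,\,0.3)$ of \cite{Gondzio} qualify,
with $\eta<0.07$. So do $(\frac13,\frac14,\frac1{20})$, with $\rho=\frac5{12}$
and $\eta<\frac16$. The second choice covers every starting point allowed in
\cite{Wu}, since those lie in $\mathcal N_2(1/(3\sqrt n))$.

\begin{algorithm}[H]
\caption{Short-step inexact feasible IPM \cite{Gondzio,Wu}}\label{alg}
\begin{algorithmic}[1]
\STATE Take $(x,y,s)\in\mathcal N_2(\theta)$ and set $\sigma=1-\beta/\sqrt n$.
\WHILE{$\mu>\epsilon$}
\STATE Find $z=(\lambda,\Delta y)$ with $\|Mz-r_c\|\le\delta\|r_c\|$.
\label{step:solve}
\STATE Compute $\Delta x=V\lambda$ and $\Delta s=Q\Delta x-A^T\Delta y$.
\STATE $(x,y,s)\gets(x,y,s)+(\Delta x,\Delta y,\Delta s)$
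\ENDWHILE
\RETURN $(x,y,s)$
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem:step}
An iteration of Algorithm~\ref{alg} takes a point of $\mathcal N_2(\theta)$ to
a point $(x^+,y^+,s^+)\in\mathcal N_2(\theta)$ with
$\mu^+\le\left(1-(\beta-\eta)/\sqrt n\right)\mu$.
\end{Lemma}

\begin{proof}
The two terms of $r_c=(\mu e-xs)-\beta\mu e/\sqrt n$ are orthogonal, so
$\|r_c\|\le\rho\mu$. Hence $r=Mz-r_c$ satisfies $\|r\|\le\delta\rho\mu$, and
$\|Mz\|\le(1+\delta)\rho\mu$. The $i$th summand in \eqref{eq:key} is at least
$2|\Delta x_i\Delta s_i|$, and therefore
\[
\|r\|+\|\Delta x\Delta s\|\le\delta\rho\mu+\frac{\|Mz\|^2}{2(1-\theta)\mu}
\le\eta\mu.
\]
For $\tau\in[0,1]$, the vector $h_\tau=r+\tau\Delta x\Delta s$ thus has norm at
most $\eta\mu$, and
\[
(x+\tau\Delta x)(s+\tau\Delta s)=(1-\tau)\,xs+\tau(\sigma\mu e+h_\tau).
\]
This vector is positive, because $\sigma\ge1-\beta>\eta$ by \eqref{eq:par}. So
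no coordinate vanishes along the step, and $x^+,s^+>0$. At $\tau=1$ we get
$x^+s^+=\sigma\mu e+h_1$. Averaging the coordinates gives
$|\mu^+-\sigma\mu|\le\eta\mu/\sqrt n$, which proves the bound on $\mu^+$.
Finally, $x^+s^+-\mu^+e$ is the orthogonal projection of $h_1$ onto $e^\perp$,
so its norm is at most $\eta\mu\le\theta(1-\beta-\eta)\mu\le\theta\mu^+$.
\end{proof}

\subsection{IF-QIPM for LCQO}\label{sec:qipm}

The IF-QIPM is Algorithm~\ref{alg} with Step~\ref{step:solve} carried out by a
QLSA. As in \cite{Wu}, the matrices $A$, $V$ and $Q$ are held in quantum random
access memory (QRAM), and complexity counts arithmetic operations, gates and
QRAM calls.

Call a matrix $H$ with $\cO(n)$ rows and columns \emph{$\alpha$-encoded} if,
for every $\xi\in(0,\frac12)$, we have a circuit of complexity
$\polylog(n/\xi)$ whose top-left block is within $\xi$ of $H/\alpha$. Padding
with zeros is understood. We use two standard results, which \cite{Wu} also
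uses.

\begin{Fact}[{\cite[Lemmas 48, 50, 52, 53]{GSLW}}]\label{fact:be}
A matrix $H$ stored in QRAM is $\|H\|_F$-encoded. If it is stored with at most
$k_r$ nonzero entries per row and $k_c$ per column, it is also
$\sqrt{k_rk_c}\max_{i,j}|H_{ij}|$-encoded. The normalizations $\alpha$ add for
a sum of two matrices and multiply for a product.
\end{Fact}

\begin{Fact}[{\cite[Theorems 1 and 30]{CGJ}, with the usual Hermitian
dilation}]\label{fact:qlsa}
Let $H$ be square and $1$-encoded, and let $K\ge2$ be given with
$\sigma_{\min}(H)\ge1/K$. A vector $v\ne0$ can be stored in QRAM with
complexity $\tO_n(n)$. After that, a state within trace distance $\xi$ of
$|H^{-1}v\rangle$ can be prepared with complexity $K\polylog(nK/\xi)$.
\end{Fact}

Apply Fact~\ref{fact:be} to the factors in \eqref{eq:W} and \eqref{eq:oss}.
Then $W$ is $\alpha_W$-encoded and, once $x$ and $s$ are stored, $M$ is
$\sqrt2\,\omega\alpha_W$-encoded, where
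\[
\alpha_W=(1+\|Q\|_F)\sqrt{\|V\|_F^2+\|A\|_F^2}.
\]
The number $\alpha_W$ depends only on the input data. The normalization in
\cite[Proposition~1]{Wu} contains a data factor larger than $\alpha_W$, which
is absorbed into the $\tO$ of \eqref{eq:target}. The only such factor in our
bound is
\begin{equation}\label{eq:gamma}
\gamma=\alpha_W/\|W\|\le\alpha_W,
\end{equation}
and we keep it visible.

\subsubsection{Bound for $\kappa_M$}

\begin{Lemma}\label{lem:kappa}
For any $\theta\in(0,1)$ and $(x,y,s)\in\mathcal N_2(\theta)$,
\[
\sigma_{\min}(M)\ge\frac{(1-\theta)\mu}{\omega}\,\sigma_{\min}(W)
\qquad\text{and}\qquad
\kappa_M\le\frac{\sqrt2\,\omega^2}{(1-\theta)\mu}\,\kappa_{VAQ}.
\]
\end{Lemma}

\begin{proof}
The weights $s_i/x_i=x_is_i/x_i^2$ and $x_i/s_i=x_is_i/s_i^2$ in \eqref{eq:key}
are at least $(1-\theta)\mu/\omega^2$. Hence
$\|Mz\|\ge(1-\theta)\mu\|Wz\|/\omega$ for all $z$. On the other hand,
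$\|M\|\le\sqrt2\,\omega\|W\|$ by \eqref{eq:oss}.
\end{proof}

\subsubsection{Bound for the Cost of a Classical Solution}

Step~\ref{step:solve} needs a small residual, and reading the solution once to
constant precision does not guarantee this. For example, take
$M=\diag(1,1/K)$ and $r_c=(0,1)$. The vector $(\xi K,K)$ has relative error
$\xi$ but residual $\xi K$. Raising the precision of tomography costs a second
factor of the condition number, as in \cite[Theorem~4.1]{MFWT} and
\cite[Theorem~3.10]{HMANT}, and \eqref{eq:target} leaves no room for it.

We therefore use iterative refinement, and we track the error of the solution
instead of the residual. The ingredients are known. Refinement for QLSAs is
studied in \cite{HMANT}, which also reports an unpublished bound of Gily\'en et
al.\ that is linear in the condition number. Appending a known component to the
solution is an idea of Dalzell \cite{Dalzell}. Reading amplitudes by
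interference with a reference vector is used in \cite{KP,CGW}. The combination
below needs no norm estimation and no tomography theorem.

\begin{Lemma}\label{lem:solve}
Let $M\in\mathbb R^{n\times n}$ be nonsingular and $\alpha$-encoded with
$\alpha$ known, and suppose that a product $Mz$ takes $\cO(n^2)$ arithmetic
operations. Fix $\delta\in(0,1)$. Given $v\ne0$ and $p\in(0,1)$, one can compute
a classical vector $z$ with $\|Mz-v\|\le\delta\|v\|$. With probability at least
$1-p$, the complexity is
\[
\tO_{n,\frac1p}\left(\frac{n\alpha}{\sigma_{\min}(M)}+n^2\right).
\]
\end{Lemma}

\begin{proof}
Rescale so that $\alpha=\|v\|=1$; then $\|M\|\le1$. Suppose first that we know
a number $K\ge2$ with $\sigma_{\min}(M)\ge1/K$. We maintain $z$ and $t$ such
that the error $d=M^{-1}v-z$ satisfies $\|d\|\le t$, starting from $z=0$ and
$t=K$.

\emph{One round.} Compute $v-Mz$ and apply Fact~\ref{fact:qlsa} to
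\[
\begin{bmatrix}M&0\\0&I\end{bmatrix}
\begin{bmatrix}d\\ te/\sqrt n\end{bmatrix}
=\begin{bmatrix}v-Mz\\ te/\sqrt n\end{bmatrix}.
\]
This matrix is $1$-encoded by a controlled use of the circuit for $M$, and its
singular values are at least $1/K$. Apply a Hadamard gate to the qubit that
labels the two blocks, and measure. For the exact solution state, the outcome
$(\pm,i)$ has probability
\[
\frac{(d_i\pm t/\sqrt n)^2}{2(\|d\|^2+t^2)}.
\]
On this outcome, let $g$ be $\pm t\sqrt n/2$ times the $i$th unit vector. Then
\[
\mathbb Eg=\frac{t^2}{\|d\|^2+t^2}\,d,\qquad\text{so}\qquad
\|d-\mathbb Eg\|\le\frac{\|d\|}2\le\frac t2.
\]
The mean $\bar g$ of $L$ independent samples satisfies
$\mathbb E\|\bar g-\mathbb Eg\|^2\le nt^2/(4L)$. By Markov's inequality,
$\|\bar g-\mathbb Eg\|\le t/4$ except with probability $4n/L$. When this bound
holds, the update $z\gets z+\bar g$, $t\gets3t/4$ preserves $\|d\|\le t$.

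\emph{One trial.} Run $R=\lceil\log_{4/3}(K/\delta)\rceil$ rounds with
$L=16nR$, preparing each state to trace distance $1/(4LR)$. Sampling and state
preparation each add at most $1/4$ to the failure probability. So with
probability at least $1/2$ we end with $\|Mz-v\|\le\|d\|\le\delta$. The trial
uses $LR$ states and $R$ residuals, so its complexity is $\tO_{n,K}(nK+n^2)$.

\emph{Choice of $K$.} For $K=2,4,8,\dots$, run $\lceil\log_2(1/p)\rceil$ trials
with this time budget each, and stop at the first $z$ that passes the residual
test. If $K>n^2$ is reached, form $M$ and use Gaussian elimination instead, at
cost $\cO(n^3)=\cO(nK)$. Thus $\log K=\cO(\log n)$ in every trial. With
probability at least $1-p$, we stop no later than the first
$K\ge1/\sigma_{\min}(M)$, which is at most $2/\sigma_{\min}(M)$. Summing over
$K$ proves the claim.
\end{proof}

\subsubsection{Complexity of the IF-QIPM}

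\begin{Theorem}\label{thm:main}
Let $\theta,\beta,\delta$ satisfy \eqref{eq:par}, let $0<\epsilon<\mu^0$, and
fix $p\in(0,1)$. From any starting point in $\mathcal N_2(\theta)$, the IF-QIPM
reaches $\mathcal{PD}_\epsilon$ in at most
\[
k_{\max}=\left\lceil\frac{\sqrt n}{\beta-\eta}\ln\frac{\mu^0}{\epsilon}\right\rceil
=\cO\left(\sqrt n\log(1/\epsilon)\right)
\]
iterations. With probability at least $1-p$, every Newton direction is obtained
with complexity
\[
\tO_{n,\frac1\epsilon}\left(\gamma\,n\,\frac{\bar\omega^2}{\epsilon}\,
\kappa_{VAQ}+n^2\right).
\]
In particular, with the data normalization suppressed as in \cite{Wu}, the
bound \eqref{eq:target} holds, even without the term $\sigma_{\max}(Q)$.
\end{Theorem}

\begin{proof}
Carry out Step~\ref{step:solve} by Lemma~\ref{lem:solve}, with $v=r_c$,
$\alpha=\sqrt2\,\omega\gamma\|W\|$ and failure probability $p/k_{\max}$. The
lemma applies because $e^Tr_c\ne0$, because $M$ is nonsingular by
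Lemma~\ref{lem:kappa}, and because \eqref{eq:W} and \eqref{eq:oss} give $Mz$ in
$\cO(n^2)$ operations. By Lemma~\ref{lem:step}, the iterates stay in
$\mathcal N_2(\theta)$, and $\mu\le\epsilon$ after at most $k_{\max}$
iterations. Until then $\mu>\epsilon$, so Lemma~\ref{lem:kappa} gives
\[
\frac{\alpha}{\sigma_{\min}(M)}
\le\frac{\sqrt2\,\gamma\,\omega^2}{(1-\theta)\mu}\,\kappa_{VAQ}
\le\frac{\sqrt2\,\gamma}{1-\theta}\,\frac{\bar\omega^2}{\epsilon}\,\kappa_{VAQ}.
\]
Storing $x$ and $s$ and recovering $\Delta x$ and $\Delta s$ take
$\tO_n(n^2)$ further operations. A union bound over the iterations completes
the proof.
\end{proof}

\begin{Remark}
In \cite{Wu}, the bound \eqref{eq:target} is deduced from the cost formula
$\tO(n\omega\kappa_M/\|M\|_F+n^2)$. A reader who accepts that formula can skip
Lemma~\ref{lem:solve}. Besides Lemma~\ref{lem:kappa}, one then needs only
$\omega=\cO(\|M\|_F)$, and this also follows from Lemma~\ref{lem:key}. In the
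setting of \cite{Wu}, the rows of $V$ and the columns of $A$ are nonzero
integer vectors. Using $s_i/x_i\ge s_i^2/((1+\theta)\mu)$ in \eqref{eq:key},
and the fact that $-XA^T$ is a block of $M$, we get
\[
\sqrt{\tfrac{1+\theta}{1-\theta}}\,\|M\|\ge\|SV\|\ge\max_is_i
\qquad\text{and}\qquad
\|M\|\ge\|XA^T\|\ge\max_ix_i.
\]
\end{Remark}

\section{Discussion}\label{sec:disc}

The convergence of the IF-QIPM and the conditioning of its Newton system both
follow from $\Delta x^T\Delta s\ge0$. Three hypotheses of \cite{Wu} are not
used in the proof of Theorem~\ref{thm:main}: that the data are integers, that
$A$ has no zero column, and that
$\theta<\min\{1/(3\sqrt n),\,1/(4\|QVV^T\|_F+1)\}$.

The factor $\gamma$ can grow with the dimension, as can the larger factor
suppressed in \cite{Wu}. It should therefore be restored in any comparison with
classical algorithms. It concerns only the fixed matrix $W$, and our proof
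applies unchanged to any other encoding of $W$. For example, every $q$-qubit
unitary can be implemented to diamond-norm error $\xi$ with $\cO(q)$ calls to a
suitable Boolean oracle and $\mathrm{poly}(q,\log(1/\xi))$ gates and qubits
\cite{BRSL}, a result that builds on \cite{OpenAI}. Applied to a controlled
unitary dilation of $W/\|W\|$ and to its inverse, this gives $\gamma=1$,
provided that the QRAM may hold a precomputed table of quasi-polynomial size.
Theorem~\ref{thm:main} does not rely on this result, and we do not claim
$\gamma=\cO(1)$ for QRAM of polynomial size.

\begin{thebibliography}{99}

\bibitem{KMY} Kojima, M.; Mizuno, S.; Yoshise, A. A polynomial-time algorithm
for a class of linear complementarity problems. \emph{Mathematical Programming}
\textbf{1989}, \emph{44}, 1--26.

\bibitem{MA} Monteiro, R.D.C.; Adler, I. Interior path following primal-dual
algorithms. Part II: Convex quadratic programming. \emph{Mathematical
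Programming} \textbf{1989}, \emph{44}, 43--66.

\bibitem{Gondzio} Gondzio, J. Convergence analysis of an inexact feasible
interior point method for convex quadratic programming. \emph{SIAM Journal on
Optimization} \textbf{2013}, \emph{23}, 1510--1527.

\bibitem{KP} Kerenidis, I.; Prakash, A. A quantum interior point method for LPs
and SDPs. \emph{ACM Transactions on Quantum Computing} \textbf{2020}, \emph{1},
1--32.

\bibitem{ANTZ} Augustino, B.; Nannicini, G.; Terlaky, T.; Zuluaga, L.F. Quantum
interior point methods for semidefinite optimization. arXiv:2112.06025,
\textbf{2021}.

\bibitem{MFWT} Mohammadisiahroudi, M.; Fakhimi, R.; Wu, Z.; Terlaky, T. An
inexact feasible interior point method for linear optimization with high
adaptability to quantum computers. arXiv:2307.14445, \textbf{2023}.

\bibitem{Wu} Wu, Z.; Mohammadisiahroudi, M.; Augustino, B.; Yang, X.; Terlaky,
T. An inexact feasible quantum interior point method for linearly constrained
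quadratic optimization. \emph{Entropy} \textbf{2023}, \emph{25}, 330.
References in the text are to the version arXiv:2301.05357.

\bibitem{GSLW} Gily\'en, A.; Su, Y.; Low, G.H.; Wiebe, N. Quantum singular
value transformation and beyond: exponential improvements for quantum matrix
arithmetics. arXiv:1806.01838, \textbf{2018}.

\bibitem{CGJ} Chakraborty, S.; Gily\'en, A.; Jeffery, S. The power of
block-encoded matrix powers: improved regression techniques via faster
Hamiltonian simulation. arXiv:1804.01973, \textbf{2018}.

\bibitem{HMANT} Harkness, A.; Mohammadisiahroudi, M.; Augustino, B.; Nannicini,
G.; Terlaky, T. An analysis of iterative refinement for quantum linear system
solvers. arXiv:2609.10250, \textbf{2026}.

\bibitem{Dalzell} Dalzell, A.M. A shortcut to an optimal quantum linear system
solver. arXiv:2406.12086, \textbf{2024}.

\bibitem{CGW} Chen, Y.; Gily\'en, A.; de Wolf, R. A quantum speed-up for
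approximating the top eigenvectors of a matrix. arXiv:2405.14765,
\textbf{2024}.

\bibitem{BRSL} Berry, D.W.; Rawat, A.S.; Simon, S.; Low, G.H. Linear-query
unitary synthesis with a classically computable Boolean oracle.
arXiv:2612.20543, \textbf{2026}.

\bibitem{OpenAI} OpenAI. Polynomial-time unitary synthesis from a Boolean
oracle. Preprint, github.com/openai/math, \textbf{2026}.

\end{thebibliography}
\end{document}
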